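# THE SHAPES OF PSEUDOSPECTRA, INCLUDING RESOLVENT-CRITICAL LEVELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly which subsets of the plane are the ε-pseudospectrum, in the spectral norm, of some complex square matrix for some ε > 0. No regularity is assumed. The answer therefore covers the resolvent-critical levels, where the pseudospectrum is not Lipschitz and its boundary may have coalescence points, cusps, slits, and isolated points. Apart from semialgebraicity, the conditions are a global restriction on Schwarz reflection in the boundary, an angle condition, and a list of four local types. A set satisfying them is realized for every sufficiently small ε, although we obtain no bound on the order of the matrix. We also determine which nonsingular algebraic arcs can consist entirely of resolvent-critical points.

**Key words.** pseudospectrum, resolvent-critical point, inverse problem, Schwarz reflection, Hermitian sum of squares

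**AMS subject classifications.** 15A18, 15A29, 14P10, 47A10, 49J52

## 1. Introduction.

For a complex square matrix $A$, let $\underline\sigma_A(s)$ be the smallest singular value of $A-sI$. Each $\epsilon>0$ determines three sets:

$$\Lambda_\epsilon(A)=\{\underline\sigma_A\le\epsilon\},\qquad \Lambda'_\epsilon(A)=\{\underline\sigma_A<\epsilon\},\qquad \Lambda^c_\epsilon(A)=\{\underline\sigma_A\ge\epsilon\}.$$

The first two are the *pseudospectrum* and the *strict pseudospectrum* [16]. The only local minimizers of $\underline\sigma_A$ are eigenvalues [4, Theorem 4.2]. Hence $\Lambda_\epsilon(A)$ is the closure of $\Lambda'_\epsilon(A)$, and $\Lambda_\epsilon^c(A)$ determines both.

Lewis and Pang [11] showed that $\Lambda_\epsilon$ loses the Aubin property precisely at the *resolvent-critical* points on the level $\epsilon$, that is, the Clarke-critical points of $\underline\sigma_A$. They proved that components can coalesce only at such points. They conjectured that rightmost points are never critical, which was proved in [8], and that critical points are finite in number.

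What can a pseudospectrum look like, in particular at a critical level? Its boundary lies on an algebraic curve [3], and its local behavior is studied in [2, 4, 6, 11]. Pal and Yakubovich [13] showed that arbitrary bounded domains can be approximated by pseudospectra. For numerical ranges there is an exact description, due to Helton and Spitkovsky [9] and based on [10]. We know of no published exact description for pseudospectra.

Our main result, Theorem 6.2, supplies one. A closed set $S$ with nonempty bounded complement equals $\Lambda^c_\epsilon(A)$ for some $A$ and $\epsilon$ if and only if it is semialgebraic and the following hold.

- Schwarz reflection in its boundary curve relates no two points of $S\cup\{\infty\}$, except that it fixes boundary points.
- At most two pieces of $S$ meet at any point, and they meet at obtuse angles.
- At a nonisolated point of $S$, every branch of the boundary curve is a smooth real arc or a cusp $\eta^2=\xi^{2k+1}$, placed relative to $S$ in one of four ways.

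Definition 2.1 makes these conditions precise.

Sufficiency is the main difficulty, because approximation does not reproduce a boundary exactly. We attach to each point $P$ of the *complex* boundary curve a scalar inequality that is valid on $S$ and becomes an equation at $P$. We then write these inequalities, as functions of $P$, as Hermitian sums of squares. Their Gram matrices determine $A$. The last step rests on a theorem of Quillen [15]. Its use to pass from pointwise positivity to an exact construction follows Catlin and D'Angelo [5]; see [17] for forms with zeros. Here we need a version that is uniform as the zeros move and collide.

**Notation.** We write $A^H$ for the Hermitian transpose and $\succeq$ for the semidefinite order. The point $s=x+iy$ is identified with $(s,\bar s)\in\mathbb P^1\times\mathbb P^1$, where the coordinates are $(z,w)$. A real-analytic germ in $s$ thus extends to a holomorphic germ in $(z,w)$. We use standard facts about semialgebraic sets [1] and local rings [12].

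**Outline.** Section 2 proves necessity, and section 3 collects general tools. Section 4 treats the local types, and section 5 assembles them into matrices. Section 6 proves the main result. Section 7 returns to resolvent-critical points.

## 2. Admissible sets and necessary conditions.

Throughout, $S\subset\mathbb C$ is closed and semialgebraic, its complement $U$ is nonempty and bounded, and $\hat S=S\cup\{\infty\}$. Let $X(S)\subset\mathbb P^1\times\mathbb P^1$ be the union of the irreducible algebraic curves that contain infinitely many points of $\partial S$. The relation $(a,\bar b)\in X(S)$ is multivalued Schwarz reflection [7].

The *local components* of $S$ at $s_0$ are the components of $S\cap\{0<|s-s_0|<r\}$ for small $r$. The *tangent directions* of a set at $s_0$ are the limits of $(s-s_0)/|s-s_0|$ as $s\to s_0$ in the set.

**DEFINITION 2.1.** *The set $S$ is* admissible *if the following hold.*

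(A) *If $a,b\in\hat S$ and $(a,\bar b)\in X(S)$, then $a=b\in\partial S$.*

(B) *At every point, $S$ has at most two local components, and tangent directions of different local components make strictly obtuse angles.*

(C) *At every nonisolated point $s_0$ of $S$, each complex branch of $X(S)$ through $s_0$ has one of the types in Table 1. Here $C>0$, $k\ge1$, and $(\xi,\eta)$ are real-analytic coordinates centered at $s_0$. They may depend on the branch, and their differential at $s_0$ is a similarity, of either orientation.*

TABLE 1. *The local types.*

| Type | Branch $(\xi,\eta)$ | Set containing $S$ near $s_0$ |
|---|---|---|
| I | $(t,0)$ | $\eta\ge0$ |
| II | $(t,0)$ | $\eta^2\le C\xi\eta$ |
| III | $(t^2,t^{2k+1})$ | $\eta^2\le\xi^{2k+1}$ |
| IV | $(t^2,t^{2k+1})$ | $\xi\ge0,\ \ \xi^{k+1/2}\le\eta\le C\xi$ |

**PROPOSITION 2.2.** *For every $A$ and $\epsilon>0$, the set $S=\Lambda^c_\epsilon(A)$ is admissible.*

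*Proof.* The set is clearly closed and semialgebraic, with nonempty bounded complement.

*Step 1: condition* (A). The polynomial $\det((A^H-wI)(A-zI)-\epsilon^2I)$ vanishes on $\partial S$, and hence on $X(S)$. Its leading coefficients show that if $(a,\bar b)\in X(S)$ and one of $a,b$ is infinite, then the other is an eigenvalue, so it is not in $\hat S$.

Now let $a,b\in S$ with $(a,\bar b)\in X(S)$. There are nonzero vectors $u,v$ with
$$(A-aI)v=\epsilon u,\qquad (A-bI)^Hu=\epsilon v.$$
These equations give $\|u\|\ge\|v\|\ge\|u\|$. So $\underline\sigma_A(a)=\epsilon$, and $v$ is a minimal singular vector. Then $(A-aI)^Hu=\epsilon v$ as well, whence $a=b$. Since $a$ is not a local minimizer of $\underline\sigma_A$, it lies in $\partial S$.

*Step 2: a local matrix function.* Let $0\in\partial S$ be nonisolated in $S$. Put $R=(A-sI)^{-1}$ and $L=I-\epsilon^2R^HR$, and let $F(s)$ be the Schur complement of $L(s)$ onto $\ker L(0)$. Near $0$ we have $S=\{F\succeq0\}$, $F(0)=0$, and $\det F=0$ on $X(S)$.

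The Laplacian of $L$ is $-4\epsilon^2(R^2)^HR^2\prec0$. The term subtracted in the Schur complement is positive semidefinite and vanishes at $0$. Hence $\Delta F(0)\prec0$.

Let $N(e)$ be the derivative of $F$ at $0$ in the direction $e$. If $e$ is tangent to $S$, then $N(e)\succeq0$. We also use the following observation.

(∗) Suppose $v\ne0$ and $v^HN(e)v=0$ for all $e$. Then the Hessian form of $v^HFv$ has negative trace and is nonnegative at every tangent direction of $S$. The directions where it is nonnegative form two opposite closed arcs, each of length less than $\pi/2$.

*Step 3: slices.* Rotate so that a given tangent direction is $1$. If $v\neq0$, $N(1)v=0$, and $v^HN(i)v=0$, then (∗) gives $v^HF_{yy}(0)v<0$. By compactness, for large $C$,
$$v^H\big(F_{yy}(0)-2CN(1)\big)v<0\quad\text{whenever } v\ne0,\ v^HN(i)v=0 .$$
Use the coordinates $x'=x+Cy^2$ and $y$. Near any unit vector $v$, Weierstrass preparation writes $v^HFv$ as a unit times a monic real linear polynomial in $y$, or as a negative unit times a monic real quadratic. Compactness of the unit sphere gives two conclusions near $0$.

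- Each slice of $S$ with $x'$ constant is an interval.
- If that slice is nonempty, no function $v^HF(x',\cdot)v$ has a small nonreal zero. Hence neither does $\det F(x',\cdot)$.

The second conclusion holds for $x'=0$ and for a sequence $x'\downarrow0$. Thus $x'=0$ is not a branch, and all conjugate Puiseux series $y(x')$ of any branch have real coefficients. Their denominator is therefore at most $2$. So each branch is either smooth and real, or a real cusp as in Table 1 whose direction makes an acute angle with the given tangent direction.

*Step 4: condition* (B). Let $e_1,e_2$ be tangent to different local components. If their angle is acute, both components meet the slices associated with $e_1$ for all small $x'>0$. This is impossible, since the slices are intervals.

If their angle is right, then (∗) forces $N(e_1)+N(e_2)\succ0$. Then $S$ is locally the epigraph of a continuous function, and it has only one local component. So the angle is obtuse.

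Three pairwise obtuse directions positively span the plane. They would force $N\equiv0$, contradicting (∗).

*Step 5: condition* (C). On each branch choose a holomorphic null vector $h(t)$ of $F$, with $v=h(0)\ne0$.

For a smooth branch $\eta=0$ and any constant vector $v'$, we can write
$$(h(\xi)+\eta v')^HF\,(h(\xi)+\eta v')=\eta\,g(\xi,\eta),$$
and this function is nonnegative on $S$. If $g(0)\ne0$, the type is I. Otherwise we can arrange that $g_\eta(0)<0$. Indeed, if $F_\eta(0)v\ne0$, a suitable $v'$ achieves this. If $F_\eta(0)v=0$, it follows from $F_\xi(0)v=0$ and $\Delta F(0)\prec0$. Hence $S$ lies between $\eta=0$ and an analytic graph $\eta=\eta_0(\xi)$ through $0$. The type is II if $\eta_0$ changes sign, and I otherwise.

Now consider a cusp with direction $e$. By Step 3, $S$ lies locally in a sector $|\eta|\le C\xi$. Suppose it has two local components, with tangent directions $e_1,e_2$. These are obtuse to each other and acute to $e$, so $e$ is a positive combination of them. Since $N(e)v=0$, we get $N(\cdot)v=0$. The coefficient of $t^4$ in $v^HFh=0$ then shows that $e$ belongs to one of the arcs in (∗). Both $e_1$ and $e_2$ must belong to that arc, a contradiction.

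So there is one local component. By (A), neither half of the cusp meets the interior of $S$. Thus $S$ lies inside the cusp or on one side of it, giving type III or IV. ∎

## 3. General results.

Fix $\lambda_0\in U$. For $0<\epsilon<\operatorname{dist}(\lambda_0,S)$, put
$$\rho(z,w)=(z-\lambda_0)(w-\bar\lambda_0)-\epsilon^2 .$$
A *leaf* is a function
$$f(z,w)=b^H\big((B-zI)(B^H-wI)-\epsilon^2I\big)^{-1}b, \tag{3.1}$$
where $b$ is a vector and $B$ is a square matrix with $\underline\sigma_B>\epsilon$ on $S$. Its *denominator* is the determinant of the inverted matrix. Leaves are real and bounded on $S$.

**PROPOSITION 3.1.** *Let $f_1,\dots,f_r$ be leaves, and let $C_0\succ0$ and $C_1,\dots,C_r\succeq0$ be matrices of equal size. There is a matrix $A$ such that, for $s$ in a neighborhood of $S$,*
$$\underline\sigma_A(s)\ge\epsilon\iff \rho(s)C_0-\sum_j f_j(s)C_j\succeq0 .$$

*Proof.* By congruence, assume $C_0=I$. Let $(B_j,b_j)$ define $f_j$. Put $B=\bigoplus_j B_j\otimes I$, let $W$ be the block column with blocks $\epsilon^{-1}b_j\otimes C_j^{1/2}$, and set
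$$A=\begin{pmatrix}\lambda_0I&0\\ W&B\end{pmatrix}.$$
Near $S$, the lower right block of $(A-sI)^H(A-sI)-\epsilon^2I$ is positive definite. Its Schur complement is
$$\rho I-\epsilon^2W^H\big((B-sI)(B-sI)^H-\epsilon^2I\big)^{-1}W=\rho I-\sum_j f_jC_j.\qquad ∎$$

From here through section 5, $X$ is an irreducible curve that contains infinitely many points of $\partial S$ and satisfies (A) and (C) in place of $X(S)$. Let $p$ be its reduced real equation and $\mathcal X$ its normalization. For $P\in\mathcal X$, write $f[P]=f(z(P),w(P))$.

Embed $\mathcal X$ in projective space by a complete linear system of large degree, with homogeneous co‑ordinates $Z$. Let $e_N(P)$ be the column formed by a basis of the forms of degree $N$ on $\mathcal X$. Let $\mathcal R$ be the ring of all functions
$$e_N(P)^HC\,e_N(P)/\|Z\|^{2N}.$$
For given $N$, the *Gram matrix* $C$ is unique, by polarization. We call the function a *square of degree $N$* if $C\succeq0$. It is then a square of every larger degree, and products of squares are squares.

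**LEMMA 3.2.**

(a) *The real elements of $\mathcal R$ are dense among continuous real functions on $\mathcal X$, and they realize all real jets at a point.*

(b) *Every effective divisor is the zero set of a square that equals $|t|^{2k}$ times a positive function near each point of multiplicity $k$. Here $t$ is a local parameter.*

(c) *A strictly positive element of $\mathcal R$ is a square, with positive definite Gram matrix in large degree. Within a finite-dimensional subspace, the degree needed is locally bounded.*

(d) *At each point, the real-analytic solutions of a homogeneous linear system over $\mathcal R$ are generated by its solutions in $\mathcal R$.*

*Proof.* The ring $\mathcal R$ is the coordinate ring of the smooth affine surface obtained from $\mathcal X\times\overline{\mathcal X}$ by deleting the divisor $\sum Z_i\bar Z_i'=0$. Here $\overline{\mathcal X}$ is the conjugate curve. This gives the assertion about jets, and density follows from the Stone–Weierstrass theorem. Part (d) follows from flatness of the analytic local ring over the algebraic one.

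For (b), sum the squared moduli of a basis of the forms of large degree that vanish on the divisor.

For (c), extend the function positively to projective space by adding a large multiple of the squared moduli of equations for $\mathcal X$. Quillen's theorem [15] states that a Hermitian bihomogeneous form that is positive away from the origin becomes a sum of squared moduli after multiplication by a power of $\|Z\|^2$. Applying it after subtracting a small constant gives definiteness. Finally, a positive function has a neighborhood in the subspace that lies in the convex hull of finitely many positive functions. ∎

Suppose $(z(P_0),w(P_0))=(s_0,\bar s_0)$. Translate so that $s_0=0$, and let $t$ be a parameter at $P_0$. In the ring of analytic germs in $(x,y,t,\bar t)$, with maximal ideal $\mathfrak m$, put
$$\mathcal I=(a_1,a_2),\qquad a_1=x-x[P],\quad a_2=y-y[P],\qquad \mathcal J=\mathcal I\cap\bar{\mathcal I}.$$
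A real germ $\ell(s,P)$ belongs to $\mathcal J$ exactly when it vanishes on substituting $(z(P),w(P))$ for $(s,\bar s)$.

**LEMMA 3.3.** *Let $f_j(s)$ be real germs whose 1-jets at $s_0$ span all 1-jets. Every real germ $g(s,P)$ is congruent modulo $\mathcal I\bar{\mathcal I}$ to some $\sum c_j(P)f_j(s)$, with $c_j$ real-analytic and real. If $g\in(x,y)^{2N}$, the $c_j$ can be chosen to vanish to order $N$. The same holds with an analytic parameter.*

*Proof.* Weierstrass division by $|a_1|^2$ and $|a_2|^2$, followed by subtracting a multiple of $\operatorname{Re}a_1\bar a_2$, reduces any germ to an affine function of $(x,y)$. At $t=0$ this function is the 1-jet. So the reductions of the $f_j$ generate all such affine functions. The refinement follows from $(x,y)^2\subset\mathcal I\bar{\mathcal I}+(t,\bar t)$. ∎

## 4. Local positivity.

We say that $s\in S$ *touches* $P\in\mathcal X$ if $(z(P),w(P))=(s,\bar s)$. Let $T\subset\mathcal X$ be the compact set of touched points.

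Assign a valid type to each point of $T$. Points over isolated points of $S$ receive a new type, called 0. By semialgebraicity, we may use type I at all but finitely many points. We call those finitely many points *special*.

Table 2 gives generators $a,d$ of $\mathcal I$ and a real germ $Q\in\mathcal J$. For type 0 we interchange $x$ and $y$ if necessary, so that $\kappa=y[P]/x[P]$ is holomorphic with $|\kappa(0)|\le1$.

TABLE 2. *The local models.*

| Type | $a$ | $d$ | $Q$ | $\partial_\eta Q$ on the branch |
|---|---|---|---|---|
| I | $\xi-t$ | $\eta$ | $\eta$ | $1$ |
| II | $\xi-t$ | $\eta$ | $\xi\eta$ | $t$ |
| III | $\xi-t^2$ | $\eta-\xi^kt$ | $\xi^{k+1}-\eta(t+\bar t)+\xi^kt\bar t$ | $-2t$ |
| IV | $\xi-t^2$ | $\eta-\xi^kt$ | $\xi\eta-\xi^{k+1}(t+\bar t)+\eta t\bar t$ | $2t^2$ |
| 0 | $a_1$ | $y-\kappa x$ | $p$ | |

Set $\mathcal K=(Q)+\mathcal I\bar{\mathcal I}\subset\mathcal J$.

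**LEMMA 4.1.** *For type* I, *$\mathcal K=\mathcal J$. For every type, the two ideals agree at nearby points other than the origin, and $\mathcal J\cap\mathfrak m^N\subset\mathfrak m\mathcal K$ for large $N$.*

*Proof.* Treat $t$ and $t'=\bar t$ as independent complex variables. Away from the origin, $\mathcal I$ and $\bar{\mathcal I}$ have common zeros only if the branch is real. With a real parametrization, these zeros have $t=t'$.

There the branch is smooth. In coordinates that straighten it, $\mathcal J=(\eta,(\xi-t)(\xi-t'))$. Hence $\mathcal K=\mathcal J$ wherever the normal derivative of $Q$ is nonzero. This holds for small $t\neq0$, and also at $t=0$ for type I.

By the Nullstellensatz, a power of $\mathfrak m$ annihilates $\mathcal J/\mathcal K$. The Artin–Rees lemma gives the last assertion. ∎

**DEFINITION 4.2.** *A* local square *is a germ $h^HF(s)h$ with the following properties: $F$ is real-analytic and Hermitian, $F\succeq0$ on $S$, the vector $h(x,y,t)$ does not involve $\bar t$, and the entries of $Fh$ lie in $\mathcal I$. A germ is* strictly positive *if it equals $\sum c_\nu q_\nu$, where the $q_\nu$ are local squares that generate $\mathcal K$ and the $c_\nu$ are real germs, positive at the origin.*

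Strict positivity is preserved by sums and by multiplication by positive units. It is preserved by adding a real element of $\mathfrak m\mathcal K$, or a sufficiently small multiple of a real element of $\mathcal K$.

It is also an open condition. By Lemma 4.1, the same representation works at nearby touching pairs. At nearby nontouching pairs $(s,P)$ with $s\in S$, some $q_\nu$ is nonzero, so the germ takes a positive value. These conclusions persist under small changes in the $c_\nu$.

**LEMMA 4.3.** *At each $P_0\in T$ there are a strictly positive germ $\ell_1$, a polynomial $q$ with all its roots in $U$, and a basis $r_1,\dots,r_m$ of the strictly proper rational functions with denominator $q$, such that*
$$\ell_1(s,P_0)=|s-\lambda_0|^2-\sum_i|r_i(s)|^2 .$$
*The right side is positive on $S\setminus\{s_0\}$, and $\deg q$ can be arbitrarily large. For types* I–IV, *$\ell_1\in\alpha Q+\mathcal I\bar{\mathcal I}$ for some positive unit $\alpha$.*

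*Proof.* Let $s_0=0$.

*Type* I. Take a small disk, with center $\lambda$ and radius $r$, whose closure meets $S$ only at $0$. Choose it on the side $\eta<0$ and more curved than the branch. Then
$$u_*=|s-\lambda_0|^2\big(1-r^4|s-\lambda|^{-4}\big)$$
is positive on $S\setminus\{0\}$. Locally $u_*=\alpha(s)\eta+\beta(\xi)\xi^2$, with $\alpha,\beta>0$.

Choose $q$ divisible by $(s-\lambda)^2$. Subtract from $u_*$ a small multiple of the sum of squared moduli of a basis of those strictly proper functions with denominator $q$ that vanish at $0$. The properties just listed persist, and the subtracted functions now form a full basis. Take $\ell_1=\alpha(s)\eta+\beta(\xi)|\xi-t|^2$.

*The other types.* For types III and IV, respectively,
$$\xi^kQ-|d|^2=\xi^{2k+1}-\eta^2,\qquad \eta Q-\xi|d|^2=(\eta^2-\xi^{2k+1})|t|^2 .$$
So for $s\in S$ near $0$ and all $t\in\mathbb C$, we have $|d|^2\le\xi^kQ$ in type III. We have $|d|^2\le CQ$ in type IV, and also in type II. Put
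$$\ell_0=KQ+|a|^2-4|d|^2=Q+\big((K-1)Q-5|d|^2\big)+\big(|a|^2+|d|^2\big).$$
Here $K=2$ for type III, $K=1+5C$ for types II and IV, and $K=0$ for type 0.

The first two terms on the right are local squares. We take $h=1$ for type II, $h=(1,t)^T$ for types III and IV, and $h=(1,\kappa)^T$ for type 0. In type 0 their matrices vanish on the germ of $S$. The last term is $\frac14\sum_{\nu=0}^3|a+i^\nu d|^2$, or equally a positive combination of these four local squares with $|a|^2$ and $|d|^2$. These six generate $\mathcal I\bar{\mathcal I}$. Hence $\ell_0$ is strictly positive.

In each case $u=\ell_0(\cdot,P_0)$ has zero 1-jet and negative Laplacian at $0$, and it is at least a positive multiple of $|s|^2$ on $S$ near $0$. Its quadratic part is not radial. Thus
$$u=\operatorname{Re}(\theta s^2)-\beta|s|^2+O(|s|^3),\qquad\theta\ne0,\quad\beta>0,$$
and $\operatorname{Re}(\theta s^2)\ge(\beta+\beta')|s|^2$ on $S$ near $0$, for some $\beta'>0$.

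For large $D$, the function $\varphi=(1+D\theta s^2)^{-1}$ satisfies $|\varphi|<1$ on $\hat S\setminus\{0\}$. Put $\psi=\sqrt{2D\beta}\,s\varphi^M$. For large $M$, the function
$$u_*=|s-\lambda_0|^2\big(1-|\varphi|^2-|\psi|^2\big)$$
is positive on $S\setminus\{0\}$. Its 2-jet is that of $\mu u$, where $\mu=2D|\lambda_0|^2$.

Complete the basis as before, this time with small functions that vanish twice at $0$. The 2-jet does not change. Write $u_*-\mu u=\sum e_{jk}(s)x_jx_k$, where $(x_1,x_2)=(x,y)$ and $e_{jk}(0)=0$. Then
$$\ell_1=\mu\ell_0+\sum e_{jk}(s)\operatorname{Re}a_j\bar a_k$$
has the required properties. ∎

## 5. Fields of inequalities.

Given leaves $f_1,\dots,f_r$, a *field* on an open subset of $\mathcal X$ is a vector of real-analytic real functions $c_0,\dots,c_r$ that satisfies, away from poles,
$$c_0(P)\rho[P]=\sum_jc_j(P)f_j[P]. \tag{5.1}$$
Associate with it the function
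$$\ell(s,P)=c_0(P)\rho(s)-\sum_jc_j(P)f_j(s).$$
The field is *feasible at $P$* if three conditions hold:

- every $c_j(P)$ is positive;
- $\ell(s,P)>0$ for all $s\in S$ that do not touch $P$;
- $\ell$ is strictly positive at $P$, if $P\in T$.

Feasibility is open in $P$, since $\ell/\rho\to c_0$ as $s\to\infty$.

**LEMMA 5.1.** *Each $P_0\in T$ has a neighborhood, independent of $\epsilon$, that carries a feasible field for all small $\epsilon>0$. For types* I–IV, *$\ell\in\alpha Q+\mathcal I\bar{\mathcal I}$ there, with $\alpha>0$.*

*Proof.* Take $N\ge1$ from Lemma 4.1, and use Lemma 4.3 with $\deg q\ge2N$. Consider the Hermitian forms in $r_1(s),\dots,r_m(s)$. They realize all real jets of order less than $2N$ at $s_0$. Choose a basis $f_j^0$ of positive definite forms such that $\sum|r_i|^2=\sum c_j^0f_j^0$ with every $c_j^0>0$.

Each $f_j^0$ equals $\|(B_j-sI)^{-1}b_j\|^2$, where $B_j$ is similar to the companion matrix of $q$. Formula (3.1) therefore deforms it analytically to a leaf $f_j^\epsilon$.

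Let $\epsilon=0$ and $c_0=1$. Choose $c_j(P)$, with $c_j(P_0)=c_j^0$, so that $\ell-\ell_1\in(x,y)^{2N}$. By Lemma 3.3, we can alter the $c_j$ by terms of order $N$ to obtain
$$\ell-\ell_1\in\mathcal I\bar{\mathcal I}\cap\mathfrak m^N\subset\mathfrak m\mathcal K .$$
So $\ell$ is strictly positive, and $\ell(\cdot,P_0)>0$ on $S\setminus\{s_0\}$.

Now replace $f^0_j$ and $|s-\lambda_0|^2$ by $f_j^\epsilon$ and $\rho$. This changes $\ell$ by a multiple of $\epsilon$. By Lemma 3.3 with parameter $\epsilon$, a correction of order $\epsilon$ to the $c_j$ puts the change in $\epsilon\,\mathcal I\bar{\mathcal I}$. Then (5.1) holds, and feasibility holds for all $(P,\epsilon)$ near $(P_0,0)$. ∎

**LEMMA 5.2.** *Let $V$ be a neighborhood of $T$. For all sufficiently small $\epsilon$, each $P_0\notin V$ has a neighborhood that carries a feasible field.*

*Proof.* By (A) and compactness, there is an $r>0$ such that, for every $P_0\notin V$, one of $z=z(P_0)$ and $\bar w=\overline{w(P_0)}$ is finite and at distance at least $r$ from $S$. We treat the case where it is $z$; the other is symmetric. Let $\epsilon<r/3$ and $c_0=1$. It suffices to solve (5.1) with arbitrarily small positive values $c_j(P_0)$, using leaves that stay bounded on $S$.

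Write $\rho_\lambda=(z-\lambda)(w-\bar\lambda)-\epsilon^2$. Then $1/\rho_\lambda$ is a leaf whenever $|\lambda-z|<2\epsilon$. Let $\omega=e^{2\pi i/3}$.

*Case 1: $w$ is finite and $z\ne\bar w$.* The line through $z$ and $\bar w$ contains a point $\lambda$ with $\rho_\lambda=0$ and $|\lambda-z|<\epsilon<|\lambda-\bar w|$. There $\lambda\mapsto\rho_\lambda$ is a local diffeomorphism. Choose three nearby points $\lambda_j$ with $\rho_{\lambda_j}=\delta\omega^j$. The values of the three leaves at $P_0$ positively span $\mathbb C$. So (5.1) has a local solution with positive coefficients of size $O(\delta)$.

*Case 2: $z=\bar w$.* Use the six points $\lambda=z+(\epsilon\pm\delta)\omega^j$. As $\delta\downarrow0$, the convex hull of the 1-jets of these leaves at $z$ contains arbitrarily large balls about the origin. So a small positive combination has the 1-jet of $\rho$. Lemma 3.3 with $N=1$ extends its coefficients to a field.

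*Case 3: $w=\infty$.* There are finitely many such points. Translate so that $z(P_0)=0$. Let $B$ be the nilpotent Jordan block of order $k$, and use the four leaves with $b=e_1+i^\nu e_k$, for $\nu=0,\dots,3$. Here $e_1,e_k$ are standard basis vectors.

The matrix inverted in (3.1) is tridiagonal. Its determinant $\Delta$ is a polynomial of degree $k$ in $zw$, and the cofactor formula gives
$$\Delta f_\nu=i^\nu w^{k-1}+i^{-\nu}z^{k-1}+O\big((1+|zw|)^{k-1}\big).$$
Multiply (5.1) by $\Delta/w^{k-1}$. The coefficient of $c_\nu$ becomes holomorphic at $P_0$, with value $i^\nu$. The left side becomes
$$O\big(|w|^2(|w|^{-1}+|z|)^k\big),$$
which tends to zero if $k$ is large. This choice of $k$ does not depend on $\epsilon$. So there is a local solution with $c_\nu(P_0)=\delta$ for all $\nu$. ∎

No leaf has a denominator that vanishes identically on $X$, since the denominator is nonzero on $S$.

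We next glue the local fields. From now on we allow *weights*: in (5.1) and in $\ell$, each $f_j$ may be multiplied by a fixed square $m_j(P)$. The definition of feasibility is unchanged.

**LEMMA 5.3.** *For all small $\epsilon$, there is a weighted field with coefficients in $\mathcal R$ that is feasible everywhere on $\mathcal X$. Moreover, let a neighborhood from Lemma 5.1, centered at $P_0$ of type* I–IV, *be fixed in advance and sufficiently small. Given any $P_1\in T$ in it, we can arrange that $\ell\in\alpha Q+\mathcal I\bar{\mathcal I}$ near $P_1$, with $\alpha>0$ and with $Q$ the model at $P_0$.*

*Proof. Step 1: a common set of leaves.* Cover $T$ by finitely many neighborhoods from Lemma 5.1, including the prescribed one. Fix a small $\epsilon$, and complete a finite cover of $\mathcal X$ using Lemma 5.2.

We may take these patches so small that the denominators of their own leaves have no zeros at their finite points, and that points with $z=\infty$ or $w=\infty$ occur only as centers. We may also assume that each patch has one of two properties.

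(i) The functions $1,x,y$ are congruent modulo $\mathcal I\bar{\mathcal I}$ to real-analytic combinations of its leaves, as in Lemma 3.3.

(ii) The patch misses $T$, and its values $f_j[P]$, after multiplication by a common holomorphic factor, are finite and span $\mathbb C$ over $\mathbb R$.

For each leaf $f=n/g$, with $g$ its denominator, choose a weight $m$ by Lemma 3.2(b). At finite points, it should equal $|g[P]|^2$ times a positive function. At infinite points outside the leaf's own patch, it should cancel the pole of $f[P]$. It should have no other zeros. In particular, it is positive on the leaf's own patch.

At any point of a patch, we can add a foreign weighted leaf with a small positive coefficient and restore (5.1) by a small change in the patch's own coefficients. In case (ii) this is immediate. In case (i) at a point of $T$, Lemma 3.3 lets us do so while changing $\ell$ only within $\mathcal I\bar{\mathcal I}$. In case (i) elsewhere, $m(P)f[P]$ is a positive function times $n[P]\overline{g[P]}$. That product is the value at $P$ of the real polynomial
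$$n(s)\big(2\operatorname{Re}g[P]-g(s)\big).$$
Reducing this polynomial to an affine one modulo $\mathcal I\bar{\mathcal I}$, we can apply (i).

Thus every point has a feasible germ for one common list of weighted leaves.

*Step 2: algebraic solutions.* After clearing poles, (5.1) is a linear system over $\mathcal R$. By Lemma 3.2(a),(d), each feasible germ agrees to any prescribed order with a real solution in $\mathcal R$. By Lemma 4.1, that solution is feasible at the same point.

Multiply it by a square that is positive at this point and vanishes to high order at all other special points, and at $P_1$ if the point is not $P_1$. By Lemma 4.1, its function $\ell$ now belongs to $\mathcal K$ at every point of $T$. At $P_1$ we start from the germ supplied by the prescribed patch.

*Step 3: gluing.* Finitely many such solutions $c^{(i)}$ have regions of feasibility that cover $\mathcal X$. The set of pairs $(P,\tau)$ for which the constant combination $\sum\tau_ic^{(i)}$ is feasible at $P$ is open. By convexity, it contains the graph of a subordinate continuous partition of unity.

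Approximate this partition uniformly by real functions $\psi_i\in\mathcal R$. Replacing the constant $\psi_i(P)$ by the function $\psi_i$ changes $\ell$ at a touched point only by an element of $\mathfrak m\mathcal K$. Hence $\sum\psi_ic^{(i)}$ is feasible everywhere. At $P_1$, its function $\ell$ agrees modulo $\mathfrak m\mathcal K$ with a positive multiple of the prescribed one. This gives the last assertion. ∎

**LEMMA 5.4.** *For the field of Lemma 5.3, there is an $N$ such that $\ell(s,\cdot)$ is a square of degree $N$ for every $s\in S$.*

*Proof.* Since $\hat S$ is compact, it suffices to find a degree that works near each $s_0\in\hat S$. If $s_0$ touches no point, apply Lemma 3.2(c) to $\ell/\rho$. Otherwise let $\mathcal O$ be the ring of analytic germs in $(x,y)$ at $s_0$, and put $\mathcal A=\mathcal O\otimes\mathcal R$.

*Step 1: making the local squares global.* Let $P$ be one of the finitely many points touched by $s_0$, and let $h^HFh$ be a local square in the representation of $\ell$ at $P$. The quotient of the analytic local ring in $(x,y,t)$ by its maximal ideal times $\mathcal I$ is a finite $\mathcal O$-module. The same holds at the other points touched by $s_0$.

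By Nakayama's lemma, forms of some large degree $M$ generate the direct sum of these quotients over $\mathcal O$. So there is a vector $\tilde h$ of such forms, with coefficients in $\mathcal O$, that equals $h$ modulo $\mathfrak m\mathcal I$ at $P$, in a local trivialization, and lies in $\mathcal I$ at the other touched points.

Because $Fh$ has entries in $\mathcal I$, the function $\tilde h^HF\tilde h/\|Z\|^{2M}$ agrees at $P$ with a positive multiple of $h^HFh$ modulo $\mathfrak m\mathcal K$. At the other touched points it lies in $\mathcal I\bar{\mathcal I}$.

Next, regard $\mathcal I$ as the ideal sheaf of the graph of $P\mapsto(z(P),w(P))$ in $\operatorname{Spec}\mathcal O\times\mathcal X$. In large degree it has finitely many global generators $g_j$. Add the functions $|g_j+i^\nu g_k|^2$ to our list, divided by the appropriate power of $\|Z\|$. They generate $\mathcal I\bar{\mathcal I}$.

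We now have finitely many $q_\nu\in\mathcal A$, each of which is a square for $s\in S$ near $s_0$. At every $(s_0,P)$ there is an analytic representation $\ell=\sum c_\nu q_\nu$ with *all* $c_\nu>0$. Indeed, at a touched point, the terms coming from that point generate $\mathcal K$, so they absorb small positive multiples of the others. At an untouched point, $\ell>0$ and some $q_\nu>0$.

*Step 2: $\ell$ belongs to the ideal $(q_\nu)\subset\mathcal A$.* Suppose first that $s_0$ is not isolated in $S$. We check membership of sections at the closed points $(s_0,P,\bar P')$ of $\operatorname{Spec}\mathcal O\times\mathcal X\times\overline{\mathcal X}$. By faithful flatness, we may work with analytic germs.

For $P=P'$, membership was shown in Step 1. For $P\ne P'$, polarizing (5.1) gives $\ell\in\mathcal I_P\cap\bar{\mathcal I}_{P'}$. This intersection equals the product. That is trivial unless both points are touched. If both are touched, they give distinct real branches, by (C). The four generators then have an isolated common zero in four variables, so they form a regular sequence.

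If $s_0$ is isolated in $S$, we first set $s=s_0$ and work in $\mathcal R$. The two ideals become $(t^j)$ and $(t'^k)$, whose intersection is again their product.

*Step 3: positive coefficients.* By Step 2, the equation $\ell=\sum c_\nu q_\nu$ has a real solution in $\mathcal A$. By flatness, the positive values from Step 1 at any given $(s_0,P)$ are attained by such a solution.

Combine finitely many of these solutions using real elements of $\mathcal R$ that sum to one and approximate a partition of unity. We obtain coefficients that are positive on $\{s_0\}\times\mathcal X$. Lemma 3.2(c) makes them squares of bounded degree for $s$ near $s_0$. ∎

At a real smooth point of a branch, call the side into which $Q(\cdot,P)$ decreases its *negative side*.

**PROPOSITION 5.5.** *Fix $P_0\in T$ and any valid type* I–IV *there. There are a neighborhood $V$ of $P_0$ and an $\epsilon_0>0$ with the following property. For all $\epsilon<\epsilon_0$ and $P_1\in V\cap T$, there is a matrix $A$ such that*

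(a) *$S\subset\Lambda^c_\epsilon(A)$;*

(b) *for every $P\in T\setminus\{P_0\}$ near $P_1$, the negative side of the branch lies in $\Lambda'_\epsilon(A)$ near $z(P)$.*

*Proof.* Take the field of Lemma 5.3. In a large degree, let $C_0\succ0$ be the Gram matrix of $c_0$, and let $C_j\succeq0$ be that of $c_jm_j$. The Gram matrix of $\ell(s,\cdot)$ is $\rho C_0-\sum f_jC_j$. Lemma 5.4 and Proposition 3.1 give a matrix satisfying (a).

If $s$ is near $S$ and $\ell(s,P)<0$ for some $P$, then this Gram matrix is not positive semidefinite, so $s\in\Lambda'_\epsilon(A)$. At touching pairs near $P_1$, we have $\ell=0$ and $\partial_\eta\ell=\alpha\,\partial_\eta Q$ with $\alpha>0$. This proves (b). ∎

## 6. Main result.

We first check that the available types detect every boundary arc.

**LEMMA 6.1.** *Let $S$ be admissible. Suppose a real half-branch issuing from $s_0$ lies in $\partial S$, and a given side of it lies in $U$. Then some valid type at $s_0$ has this as its negative side.*

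*Proof.* Suppose the branch is smooth. Change signs so that the half-branch is $\eta=0$, $\xi>0$, and the given side is $\eta<0$. By (C), the set $S$ lies locally in one of
$$\{\eta\ge0\},\qquad\{\eta^2\le C\xi\eta\},\qquad\{\eta\le0\},\qquad\{\eta^2\le-C\xi\eta\}.$$
In the first two cases we are done. In the last two, both sides of the half-branch lie in $U$, so it is a whole local component. By (B), any other component lies in a sector $\xi<0$, $|\eta|\le C'|\xi|$. The third case then gives type II, and the fourth gives type I, with the required orientation.

For a cusp, take the half-branch to be $t>0$. Its negative side is the outer one for type III and the inner one for type IV. If the type supplied by (C) has the wrong sign, the half-branch is again a whole local component. By (B) it is the only one. Then both types are valid. ∎

**THEOREM 6.2.** *Let $S\subset\mathbb C$ be closed, with nonempty bounded complement. The following are equivalent.*

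(1) *$S=\Lambda^c_\epsilon(A)$ for some complex square matrix $A$ and some $\epsilon>0$.*

(2) *For every sufficiently small $\epsilon>0$, there is a complex square matrix $A$ with $S=\Lambda^c_\epsilon(A)$.*

(3) *$S$ is semialgebraic and admissible.*

*Proof.* Clearly (2) implies (1), and (1) implies (3) by Proposition 2.2. Assume (3). We use the fact that $\Lambda^c_\epsilon$ of a direct sum is the intersection of the corresponding sets.

*Step 1: the boundary arcs.* For each irreducible component of $X(S)$, cover the part of $T$ over nonisolated points of $S$ by finitely many neighborhoods. Take each so small that its closure lies in the sets $V$ of Proposition 5.5 for all the choices given by Lemma 6.1. Take it also so small that its half-branches, away from the center, meet no singular point of $X(S)$, and that each of their sides lies wholly in $S$ or in $U$.

Let $E$ consist of the images of the centers and the isolated points of $S$. This finite set does not depend on $\epsilon$.

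For small $\epsilon$, Proposition 5.5, Lemma 6.1, and compactness give finitely many matrices with the following property. For their direct sum, the set $S'=\Lambda^c_\epsilon$ contains $S$ and coincides with $S$ near every point of $\partial S\setminus E$.

*Step 2: the exceptional points.* Near $s_0\in E$, the set $S\setminus\{s_0\}$ is open and closed in $S'\setminus\{s_0\}$. So $S'\setminus S$ is locally a union of local components of $S'$. By Proposition 2.2, $S'$ satisfies (B). Hence the tangent directions of these extra components belong to the set $\Theta$ of directions that are strictly obtuse to every tangent direction of $S$ at $s_0$.

Choose finitely many $e\in\Theta$ such that every member of $\Theta$ is acute to one of them. For small $r>0$, the open disks with centers $s_0+re$ and radius $r$ miss $S$. They cover the extra components near $s_0$, and they do not depend on $\epsilon$.

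For $\epsilon\le r$, each disk is the strict pseudospectrum of a matrix
$$\begin{pmatrix}\lambda&b\\0&\lambda\end{pmatrix},\qquad r^2=\epsilon^2+\epsilon|b|.$$
Adding these summands gives, for every small $\epsilon$, a matrix $A_\epsilon$ such that
$$\Lambda^c_\epsilon(A_\epsilon)=S\cup W_\epsilon,$$
where $W_\epsilon$ is compact and disjoint from $S$.

*Step 3: removing the remainder.* Fix one such value $\epsilon_1$. Let $\epsilon\le\epsilon_1$ also be at most the distance from $W_{\epsilon_1}$ to $S$. We claim that every $s\in U$ lies in a strict $\epsilon$-pseudospectrum that misses $S$.

If $s\in W_{\epsilon_1}$, use the $1\times1$ matrix $(s)$. Otherwise $\underline\sigma_{A_{\epsilon_1}}(s)<\epsilon_1$. A rank-one perturbation of $A_{\epsilon_1}$ of norm at most $\epsilon_1-\epsilon$ then brings this value below $\epsilon$, while the values on $S$ remain at least $\epsilon$.

Finitely many of these open sets cover $W_\epsilon$. Adding the corresponding summands to $A_\epsilon$ proves (2). ∎

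**COROLLARY 6.3.** *A nonempty compact set $K\subset\mathbb C$ equals $\Lambda_\epsilon(A)$ for some $A$ and $\epsilon>0$ if and only if $K$ is semialgebraic, $K$ is the closure of its interior, and the closure of $\mathbb C\setminus K$ is admissible.*

*Proof.* If $K=\Lambda_\epsilon(A)$, then $K$ is the closure of $\Lambda'_\epsilon(A)$. The closure of its complement is the closure of the interior of $\Lambda^c_\epsilon(A)$. Passing to this set only deletes slits and isolated points, and it preserves (A)–(C). Conversely, Theorem 6.2 gives a matrix with $\Lambda'_\epsilon(A)=\operatorname{int}K$. ∎

*Example* 6.4. No filled polygon or noncircular ellipse is a pseudospectrum, because its boundary curve contains $(\infty,\infty)$. No annulus is one, because reflection relates its center to $\infty$.

By contrast, let $U$ be the image of the open unit disk under $\phi(\zeta)=\zeta+\zeta^2/2$. The curve of this cardioid is $(\phi(\zeta),\phi(1/\zeta))$. If $|\zeta|\ne1$, then one of $\phi(\zeta)$ and $\phi(1/\bar\zeta)$ lies in $U$, so (A) holds. The cusp has type III. Hence the cardioid is exactly a pseudospectrum. Putinar [14] describes such quadrature domains through the action of a resolvent on a single vector. Here the full resolvent norm is used.

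## 7. Resolvent-critical points.

The singular configurations in Theorem 6.2 are forced to be critical, whichever matrix realizes them.

**PROPOSITION 7.1.** *Let $S=\Lambda^c_\epsilon(A)$, and suppose $s_0\in\partial S$ is not resolvent-critical. Then $S$ has exactly one local component at $s_0$, and every branch of $X(S)$ there has type* I.

*Proof.* Use the notation of Proposition 2.2. For a pair $(u,v)$ of minimal singular vectors, differentiation gives
$$u^HN(e)u=-2\epsilon^{-1}\operatorname{Re}(e\,u^Hv).$$
The numbers $v^Hu$ form a compact convex set that omits $0$ [11, Proposition 3.4 and Definition 4.8]. So $N(e)\succ0$ for some $e$, and $S$ is locally an epigraph.

On every nearby line parallel to $e$, the small zeros of $\det F$ are real. So all branches are smooth and transverse to $e$. In Step 5 of that proof we then have $g(0)\ne0$, which gives type I. ∎

By [11, Theorem 5.2], a cusp, a slit, or a second local component therefore implies that $\Lambda_\epsilon$ fails to have the Aubin property at every realizing matrix.

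All four types are needed. Type II occurs at the smooth saddle in [11, Example 4.10], and type III occurs in Example 6.4.

For type IV, take the cardioid curve. Let $S$ consist of a small piece of the type IV region at its cusp, together with the exterior of a large disk. Condition (A) needs checking only near the cusp. Suppose $(a,\bar b)$ is the point $P$ of the curve, with $a,b\in S$ near the cusp. The function $\ell_0$ of Lemma 4.3 has negative Laplacian, so
$$0=2\operatorname{Re}\ell_0(a,\bar b;P)\ge\ell_0(a,P)+\ell_0(b,P)+c|a-b|^2$$
for some $c>0$. Hence $a=b$. Proposition 5.5 now gives a set $\Lambda^c_\epsilon(A)$ that contains the region and has half of the cusp in its boundary.

The same construction identifies the nonsingular curves of critical points.

**THEOREM 7.2.** *Let $\gamma\subset\mathbb C$ be a compact connected semialgebraic set, with more than one point, consisting of nonsingular points of an irreducible algebraic curve $X$. There is a matrix for which every point of $\gamma$ is resolvent-critical if and only if*
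$$a,b\in\gamma\cup\{\infty\},\ \ (a,\bar b)\in X\quad\Longrightarrow\quad a=b\in\gamma. \tag{7.1}$$

*Proof.* A matrix has finitely many resolvent-critical values [11, Corollary 8.4]. So if $\gamma$ is critical, then $\underline\sigma_A$ is a positive constant on $\gamma$. Step 1 of Proposition 2.2 then gives (7.1).

Conversely, let $S=\gamma\cup\{|s|\ge R\}$. By (7.1) and compactness, $X$ satisfies (A) for large $R$. Every touched point has type I in both orientations. Apply Proposition 5.5 with both orientations, and take a finite direct sum as in Step 1 of Theorem 6.2.

We obtain a matrix with $\underline\sigma_A\ge\epsilon$ on $\gamma$ and $\underline\sigma_A<\epsilon$ on both sides of $\gamma$, near all but finitely many of its points. Those points are local maximizers of $\underline\sigma_A$, so they are resolvent-critical [11, Theorem 4.9]. The critical set is closed [11, Theorem 8.7], so it contains $\gamma$. ∎

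A line segment is thus never resolvent-critical. An arc of the Cassini oval $|s^2-1|=c$, with $0<c\ne1$, can be critical exactly when it contains no pair $\pm s$. Every circle can be critical, so [11, Conjecture 8.10] does not hold.

Two questions remain. Our proof gives no bound on the order of the realizing matrix, and we do not know how the least order depends on $S$. We also do not determine the largest $\epsilon$ at which a given admissible set can be realized.
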